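# When Is the Fisher Metric Euclidean? Exponential Families without Independent Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isomap can recover a statistical model from Hellinger distances only if the Fisher metric of the model is Euclidean in some parameterization. The same condition governs the existence of a covariance stabilizing transformation. We construct, in every dimension $p$, regular exponential families that have no independent components and are globally isometric to $\mathbb R^p$. They depend on $p(p+1)/2$ functions of one variable, and this is all the freedom there is. Near the law of independent exponential variables, a family with flat Fisher metric is determined by its marginals and pairwise regressions, and the corresponding cumulants can be prescribed arbitrarily to any finite order. In contrast, flatness forces independence for a large class of count models, and for bivariate families with tails lighter than Poisson.

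## 1 Introduction

When the observations are densities, *manifold learning* amounts to recovering a statistical model from pairwise dissimilarities. The *Isomap* method [14] estimates intrinsic distances and then applies classical scaling. It is faithful when the model, with its intrinsic metric, is isometric to a convex subset of a Euclidean space. Under the Hellinger distance, that metric is a multiple of the *Fisher metric* [2, 3].

### 1.1 Euclidean models

Arias-Castro and Qiao [2] ask, for several metrics, which models can be parameterized so that the metric becomes Euclidean. For exponential families they show that only the normal location model has constant Fisher information in the natural parameter, and they conclude that it is the only Euclidean case [2, Sec 3.3.1]. Their argument does not cover changes of parameter.

Once these are allowed, the question becomes that of *covariance stabilizing transformations*, raised by Holland [7]. He showed that none exists for the trinomial distribution, and Song [13] settled the multinomial case. The question also arises in thermodynamics, where curvature is read as a measure of interaction [11].

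Positive examples are scarce. Every one-parameter family is flat. So are two-parameter families with a scaling symmetry; compare [1, 16]. Products of flat families are flat. We know of no earlier example with three or more parameters that is not such a product.

**Contribution 1.** *In every dimension, we construct regular exponential families that do not split into independent blocks under any linear change of the sufficient statistic, and whose Fisher geometry is exactly that of the normal location model.*

### 1.2 Flat Hessian metrics

The Fisher metric of an exponential family is the Hessian of its cumulant function. Flatness of a Hessian metric is an overdetermined system of differential equations, related to the associativity equations of Frobenius manifolds [5, 8, 16], and it has many local solutions.

The statistical problem is to know which solutions are logarithms of Laplace transforms of positive measures. This is a global condition. Cortés Oyarce and Petrache [4] meet the same problem for another curvature condition. The recent classifications [12, 15] concern Hessian sectional curvature, which is a different invariant.

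**Contribution 2.** *We show that, near the law of independent exponential variables, positivity and global isometry with $\mathbb R^p$ impose no restriction at any finite order. We also identify the free data of the problem: the marginals and the pairwise regressions.*

The algebra behind the construction comes from integrable systems. Our integral equation is a form of the dressing method of Zakharov [18] for orthogonal coordinates. Our free boundary condition is a hodograph relation in the sense of Tsarev [17]. The identity (5.4) is of the kind satisfied by the dressed charge in the Bethe ansatz [9]. What we add is that these solutions can be controlled on a complex domain large enough to invert the Laplace transform, and that the inverse is positive.

**Contribution 3.** *We show that the phenomenon disappears for count models that charge the origin and the unit vectors, and for bivariate families with tails lighter than Poisson. The latter threshold is sharp.*

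### 1.3 Content

Section 2 gives the setting and the main results. Section 3 gives a concrete example and the two rigid situations. Section 4 is a discussion. The proofs are in Section 5.

## 2 General results

### 2.1 Setting

We consider a minimal exponential family
$$f_\theta(x)=\exp\big(\theta^\top T(x)-\Lambda(\theta)\big)\,h(x),\qquad \theta\in\Theta\subset\mathbb R^p,$$
where $\Theta$ is the interior of the natural parameter space, assumed nonempty. The family is *regular* if the natural parameter space is open. The derivatives of $\Lambda$ are the cumulants of $T$, and the Fisher information is $g=\nabla^2\Lambda$.

We call the family:

- *Euclidean* if there is a diffeomorphism $\varphi$ from $\Theta$ onto $\mathbb R^p$ with $D\varphi^\top D\varphi=g$;
- *flat* if this equation for $\varphi$ can be solved locally;
- *decomposable* if some invertible linear image of $T$ consists of two independent blocks.

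By the curvature formula for Hessian metrics [16], flatness is equivalent to
$$(\partial_a g)\,g^{-1}(\partial_b g)=(\partial_b g)\,g^{-1}(\partial_a g)\quad\text{for all }a,b. \tag{2.1}$$
A *flat potential* is any smooth function whose Hessian is positive definite and satisfies (2.1). It need not be a cumulant function.

At a given point, (2.1) says that the operators $g^{-1}\partial_a g$ commute. They are self-adjoint for $g$, so they have a common orthonormal eigenbasis. In that basis the tensors $\nabla^2\Lambda$ and $\nabla^3\Lambda$ are both diagonal. We call such coordinates *principal*. The point is *nondegenerate* if no diagonal entry of $\nabla^3\Lambda$ vanishes in these coordinates.

### 2.2 A construction

The data are functions $K_{ab}$ and $\beta_a$, for $a,b\in\{1,\dots,p\}$, holomorphic on the strip $|\operatorname{Im}z|<8$ and real on $\mathbb R$. We require $K_{aa}=0$ and $K_{ba}(z)=K_{ab}(-z)$, which leaves $p(p+1)/2$ free functions. The data have *size at most $\varepsilon$* if, on the strip,
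$$|K_{ab}(z)|\le \frac{\varepsilon}{1+|z|^2},\qquad |\beta_a(z)-1|\le\varepsilon .$$

Given $\theta\in(0,\infty)^p$, we look for $u\in\mathbb R^p$ and bounded continuous functions $\rho_a$ on $(-\infty,u_a]$ such that
$$\rho_a(s)=\beta_a(s)-\theta_ae^s+\sum_b\int_{-\infty}^{u_b}K_{ab}(s-t)\rho_b(t)\,dt,\qquad \rho_a(u_a)=0. \tag{2.2}$$

**Theorem 2.1.** *For every $p$ there is $\varepsilon_p>0$ such that the following holds for all data of size at most $\varepsilon_p$. Problem (2.2) has a unique solution for each $\theta\in(0,\infty)^p$, and there is a function $\Lambda$ with*
$$\partial_a\Lambda(\theta)=-2\int_{-\infty}^{u_a}e^s\rho_a(s)\,ds. \tag{2.3}$$
*Moreover,*
$$e^{\Lambda(\theta)}=\int_{(0,\infty)^p}e^{-\theta^\top x}h(x)\,dx$$
*for a continuous, strictly positive function $h$. The resulting exponential family, with $T(x)=-x$, is regular, has $\Theta=(0,\infty)^p$, and is Euclidean.*

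The isometry $\varphi$ is obtained by a quadrature; see Remark 5.2. For $K=0$ and $\beta=1$ we get
$$\Lambda_0(\theta)=-\sum_a\log\theta_a,$$
which is the family of independent exponential variables.

### 2.3 Degrees of freedom

By translating the parameter, we may index any chosen member of a family by $\mathbf 1=(1,\dots,1)$. We call
$$\partial_a^{\,j-1}\partial_b\Lambda(\mathbf 1),\qquad a\le b,$$
the *free cumulants* of order $j\ge2$. There are $p(p+1)/2$ of them at each order.

On the line through $\mathbf 1$ in the $a$th direction, $\partial_b\Lambda$ equals $\mathbb E[T_be^{tT_a}]/\mathbb E[e^{tT_a}]$. The free cumulants therefore depend only on the marginal laws of the $T_a$ and on the regression functions $\mathbb E[T_b\mid T_a]$ for $a<b$.

**Theorem 2.2.** *For every $p$ there is $\eta_p>0$ with the following properties. Say that a potential is close to $\Lambda_0$ if its second and third derivatives at $\mathbf 1$ are within $\eta_p$ of those of $\Lambda_0$. Let $k\ge3$.*

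*(i) (Existence.) Every vector in some neighborhood of the free cumulants of $\Lambda_0$ of orders $2,\dots,k$ is the vector of free cumulants of a family from Theorem 2.1 that is close to $\Lambda_0$.*

*(ii) (Uniqueness.) Consider two flat potentials. Assume that both are close to $\Lambda_0$, or that for both the coordinates are principal at $\mathbf 1$ and this point is nondegenerate. If their free cumulants of orders $2,\dots,k$ agree, then all their derivatives at $\mathbf 1$ of orders $2,\dots,k$ agree.*

The constant $\eta_p$ does not depend on $k$, and cumulant functions are analytic. So in either case of (ii), the marginals and the regressions determine the law of $T$.

Together, the two parts show that every flat potential whose derivatives of orders $2,\dots,k$ are sufficiently near those of $\Lambda_0$ shares these derivatives with a family from Theorem 2.1. These cumulant vectors form a set of dimension $(k-1)p(p+1)/2$. Linear images of independent variables account for only $p^2+(k-2)p$ dimensions, which is fewer by $(k-3)\binom p2$.

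The next consequence involves no closeness assumption.

**Corollary 2.3.** *Suppose a polynomial in the cumulants of orders $2,\dots,k$ vanishes on every member of every regular Euclidean exponential family of dimension $p$. Then it vanishes on the derivatives of every flat potential at every nondegenerate point.*

### 2.4 Covariance stabilization and Isomap

**Corollary 2.4.** *Take a family from Theorem 2.1, with isometry $\varphi$.*

*(i) If $\hat\theta_m$ is the maximum likelihood estimator from $m$ observations, then $\sqrt m\,(\varphi(\hat\theta_m)-\varphi(\theta))\Rightarrow\mathcal N(0,I)$ for every $\theta$.*

*(ii) Let $D\subset\mathbb R^p$ be compact and convex, and suppose that $\varphi(\theta_1),\dots,\varphi(\theta_n)\in D$ form an $\epsilon_n$-net of $D$. Run Isomap on $f_{\theta_1},\dots,f_{\theta_n}$ with the distance $\|\sqrt f-\sqrt{f'}\|_2$ and a connectivity radius $r_n\to0$ such that $\epsilon_n/r_n\to0$. Then the graph distance between $f_{\theta_i}$ and $f_{\theta_j}$ converges to $\frac12\|\varphi(\theta_i)-\varphi(\theta_j)\|$.*

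## 3 Examples

### 3.1 An indecomposable Euclidean family in every dimension

**Proposition 3.1.** *Let $\beta_a=1$, and let $K_{ab}(z)=\tau e^{-z^2}$ for $a\ne b$, with $\tau>0$ small enough for Theorem 2.1 to apply. The resulting Euclidean family is not decomposable.*

By the symmetries of (2.2), this family is also invariant under permutations of the coordinates and under a common change of scale.

### 3.2 Bivariate families with light tails

The families above have exponential tails. In dimension two, much lighter tails leave only products.

**Theorem 3.2.** *Let $p=2$ and $\Theta=\mathbb R^2$, and assume that $\log(1+|\Lambda(\theta)|)=o(\|\theta\|)$ as $\|\theta\|\to\infty$. Then the family is flat if and only if it is decomposable.*

This covers every bounded or sub-Gaussian sufficient statistic, whether discrete or continuous.

One cannot replace $o$ by $O$. The compound Poisson family with
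$$\Lambda(\theta)=e^{\theta_1}(1+e^{\theta_2}+e^{2\theta_2})$$
has $\partial_1g=g$, so it satisfies (2.1). It is not decomposable, because the matrices $g(\theta)$ span all symmetric $2\times2$ matrices.

### 3.3 Count models

**Proposition 3.3.** *Suppose $T$ takes values in $\{0,1,2,\dots\}^p$, and that the origin and each unit vector have positive probability. Then the family is flat if and only if $T_1,\dots,T_p$ are independent.*

No tail condition is needed here. The multinomial case [7, 13] is an instance.

## 4 Discussion

### 4.1 Far from independence

The construction is perturbative, and the neighborhood in Theorem 2.2(i) depends on $k$. Corollary 2.3 rules out further polynomial identities among the cumulants, but it does not rule out inequalities. We do not know whether every flat potential, multiplied by a large constant, agrees to a given order with the cumulant function of a flat family.

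### 4.2 Light tails in higher dimension

We have not proved Theorem 3.2 for $p\ge3$. Its first step shows that the complex zeros of the Laplace transform lie on lines, and this step does not extend to all dimensions from (2.1) alone. For instance, $\log f(\theta)+\theta^\top\theta'$ satisfies (2.1) in the variables $(\theta,\theta')$ for every $f$.

## 5 Technical details

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $p$, unless the context indicates otherwise. We write
$$S_w=\{z:|\operatorname{Im}z|<w\},\qquad \Sigma=\{z\ne0:|\arg z|<3\}.$$
Logarithms and quotients of vectors are taken coordinatewise.

We begin with a criterion for positivity.

**Lemma 5.1.** *Let $\Lambda$ be holomorphic on $\Sigma^p$ and real on $(0,\infty)^p$, with $|\theta_a\partial_a\Lambda+1|\le\delta$ on $\Sigma^p$ for all $a$. If $\delta$ is small enough, depending only on $p$, then $e^\Lambda$ is the Laplace transform of a continuous positive function $h$ on $(0,\infty)^p$. The transform is finite exactly on $(0,\infty)^p$, and $\nabla^2\Lambda$ is a complete Riemannian metric there.*

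*Proof.* Put $\phi=\Lambda+\sum_a\log\theta_a$, normalized so that $\phi(\mathbf 1)=0$. As a function of $\log\theta$ on the convex set $S_3^p$, it is $\delta$-Lipschitz for the $\ell_1$ norm.

Let $\Gamma$ be the contour that comes in along the ray of argument $-2$, follows the unit circle through $1$, and leaves along the ray of argument $2$. Since $\cos2<0$ and $e^\Lambda$ grows at most polynomially, the function
$$h(x)=\frac1{(2\pi i)^p}\int_{\Gamma^p}e^{z^\top x+\Lambda(z)}\,dz$$
is well defined and continuous on $(0,\infty)^p$. It is real by symmetry.

Replace $z$ by $z/x$ and move the contours back to $\Gamma$ by Cauchy's theorem. This gives
$$h(x)=\frac{e^{\phi(1/x)}}{(2\pi i)^p}\int_{\Gamma^p}e^{\phi(z/x)-\phi(1/x)}\prod_a\frac{e^{z_a}\,dz_a}{z_a}.$$
We have $|\phi(z/x)-\phi(1/x)|\le\delta\sum_a|\log z_a|$ and $\int_\Gamma e^z\,dz/z=2\pi i$. Hence $h(x)=e^{\phi(1/x)}(1+O(\delta))$ uniformly in $x$. For small $\delta$,
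$$\tfrac12\exp\Big(-\delta\sum_a|\log x_a|\Big)\le h(x)\le2\exp\Big(\delta\sum_a|\log x_a|\Big).$$
So $h$ is positive, and its Laplace transform is finite exactly on the open orthant.

Now let all $\theta_a>1$. Where all $|z_a|\ge1$ we have $|e^{\Lambda(z)}|\le C\prod_a|z_a|^{\delta-1}$. Fubini's theorem therefore applies, and closing each contour to the right gives
$$\int e^{-\theta^\top x}h(x)\,dx=\frac1{(2\pi i)^p}\int_{\Gamma^p}\frac{e^{\Lambda(z)}\,dz}{\prod_a(\theta_a-z_a)}=e^{\Lambda(\theta)}.$$
By analyticity, this holds on the whole open orthant.

Finally, Cauchy's estimates in the variable $\log\theta$ give $\theta_a\theta_b\,\partial_a\partial_b\Lambda=\mathbb I\{a=b\}+O(\delta)$ at real points. The metric is thus uniformly comparable to $\sum_a(d\log\theta_a)^2$, which is complete. ∎

### Proof of Theorem 2.1

Let the data have size at most $\varepsilon$, with $\varepsilon$ small.

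*Step 1: the linear equation.* A *source* is a $p$-tuple $f$ of continuous functions on $\mathbb R$ that are bounded on left half-lines. For fixed $u\in\mathbb R^p$, consider
$$\rho_a(s)=f_a(s)+\sum_b\int_{-\infty}^{u_b}K_{ab}(s-t)\rho_b(t)\,dt. \tag{5.1}$$
Put $r_a(x)=\rho_a(u_a-x)$ and $f^u_a(x)=f_a(u_a-x)$ for $x\ge0$. The equation becomes $r=f^u+\mathcal K_ur$, where
$$(\mathcal K_ur)_a(x)=\sum_b\int_0^\infty K_{ab}(u_a-u_b-x+y)\,r_b(y)\,dy.$$
This operator has norm at most $p\pi\varepsilon$, both on bounded continuous functions and on $L_1$. The Neumann series gives a unique bounded solution, with
$$\|r-f^u\|_\infty\le C\varepsilon\|f^u\|_\infty. \tag{5.2}$$
Denote the solution of (5.1) by $\rho^f$, extended to all $s$ by the right-hand side. Write $[f]_a=\rho^f_a(u_a)$ for its boundary values, which are functions of $u$.

The operator $\mathcal K_u$ is defined for $u\in S_4^p$, obeys the same bound there, and is holomorphic in $u$. So if $f$ is holomorphic on $S_8$ and bounded on left half-strips, then $r$ and $[f]$ are holomorphic on $S_4^p$, and (5.2) persists.

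*Step 2: the free boundary.* Let $E_i$ be the source whose $i$th component is $e^s$ and whose other components vanish. Put $\Psi_{ai}=[E_i]_a$. By (5.2), on $S_4^p$,
$$\Psi=(I+O(\varepsilon))\operatorname{diag}(e^{u_i}),\qquad [\beta]=\mathbf 1+O(\varepsilon).$$
The boundary condition in (2.2) reads $\Psi\theta=[\beta]$. It is therefore equivalent to
$$\theta_a=\exp(-u_a+w_a(u)),$$
where $w$ is holomorphic, real at real points, and $O(\varepsilon)$ on $S_4^p$.

By Cauchy's estimates, $Dw=O(\varepsilon)$ on the closure of $S_{7/2}^p$. For $\theta\in\Sigma^p$, the map $u\mapsto-\log\theta+w(u)$ is a contraction of that closed set. Its fixed point $u(\theta)$ is holomorphic in $\theta$, and real when $\theta$ is real. In particular, (2.2) has a unique solution.

Let $m_a(\theta)$ be the right-hand side of (2.3), extended to $\Sigma^p$ by
$$m_a=-2e^{u_a}\int_0^\infty e^{-x}r_a(x)\,dx,$$
where $r$ corresponds to the source $\beta-\sum_i\theta_iE_i$. Since $\theta_ae^{u_a}=1+O(\varepsilon)$, (5.2) gives $r_a(x)=1-e^{-x}+O(\varepsilon)$. Hence
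$$\theta_am_a=-1+O(\varepsilon)\quad\text{on }\Sigma^p. \tag{5.3}$$

*Step 3: moving the boundary.* Here $u$ is real. Write
$$\langle f,f'\rangle=\sum_a\int_{-\infty}^{u_a}f_af'_a .$$
The kernel in (5.1) is symmetric, so the Neumann series and Fubini's theorem give $\langle f',\rho^f\rangle=\langle\rho^{f'},f\rangle$ whenever the source $f'$ is integrable on left half-lines.

Let $k_c$ be the source with components $K_{ac}(s-u_c)$. Let $f$ be holomorphic as in Step 1. Then $\rho^f(s)$ is smooth in $u$, with derivatives bounded in $s$. Differentiating (5.1) and using uniqueness, we get
$$\frac{\partial\rho^f}{\partial u_c}=[f]_c\,\rho^{k_c}.$$
Consequently,
$$\frac{\partial}{\partial u_c}\langle E_i,\rho^f\rangle=[f]_c\Big(\mathbb I\{i=c\}e^{u_c}+\langle\rho^{E_i},k_c\rangle\Big)=[f]_c\,\Psi_{ci}.$$
The last equality is (5.1) for the source $E_i$, evaluated at $a=c$ and $s=u_c$.

Put $G_{ij}=\langle E_i,\rho^{E_j}\rangle$ and $M_i=\langle E_i,\rho^\beta\rangle$, and let $\psi_c^\top$ be the $c$th row of $\Psi$. We have shown that
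$$\frac{\partial G}{\partial u_c}=\psi_c\psi_c^\top,\qquad \frac{\partial M}{\partial u_c}=[\beta]_c\,\psi_c.$$
The kernel depends only on $s-t$, so $G(u+t\mathbf 1)=e^{2t}G(u)$. Differentiating at $t=0$ yields
$$2G=\Psi^\top\Psi. \tag{5.4}$$

*Step 4: conclusion.* We have $m=2(G\theta-M)$ and $\psi_c^\top\theta=[\beta]_c$. Therefore
$$dm=2G\,d\theta+2\sum_c\psi_c\big(\psi_c^\top\theta-[\beta]_c\big)\,du_c=2G\,d\theta .$$
By (5.4), the Jacobian of $m$ is symmetric at real points, and hence on all of $\Sigma^p$. That set is simply connected, so $m=\nabla\Lambda$ for a holomorphic function $\Lambda$ that is real on the orthant.

On the orthant,
$$g=\Psi^\top\Psi,\qquad \frac{\partial g}{\partial\theta_a}=\Psi^\top D_a\Psi,\qquad D_a=2\operatorname{diag}\Big(\frac{\partial u_c}{\partial\theta_a}\Big)_c .$$
Thus $(\partial_ag)g^{-1}(\partial_bg)=\Psi^\top D_aD_b\Psi$, which is symmetric in $a$ and $b$. So $\Lambda$ is flat.

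By (5.3) and Lemma 5.1, $\Lambda$ is the cumulant function of a regular family with $\Theta=(0,\infty)^p$ and a complete Fisher metric. A complete, simply connected, flat manifold is isometric to $\mathbb R^p$, by the Killing–Hopf theorem. ∎

**Remark 5.2 (the isometry).** Step 3 gives, for $c\ne a$,
$$\frac{\partial[f]_a}{\partial u_c}=\gamma_{ac}[f]_c,\qquad \gamma_{ac}=K_{ac}(u_a-u_c)+\langle k_a,\rho^{k_c}\rangle=\gamma_{ca}.$$
Translation invariance gives $\sum_c\partial[f]/\partial u_c=[df/ds]$.

Apply these relations to $f=\beta-\sum_i\theta_iE_i$, for which $[f]=0$. They show that $\Psi\,d\theta$ has components $H_a\,du_a$, where $H=[d\beta/ds-\beta]$.

Let $\Phi$ be defined like $\Psi$, with $e^s$ replaced by $1$. The same relations show that $\Phi^\top\Phi$ is constant and that each form $\sum_a\Phi_{ai}H_a\,du_a$ is closed. One may therefore take
$$d\varphi=(\Phi^\top\Phi)^{-1/2}\,\Phi^\top\Psi\,d\theta .$$

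### Proof of Theorem 2.2(i)

Let $\chi_{ab}$, for $a\le b$, range over the functions $q(z)e^{-z^2}$ with $q$ a polynomial of degree at most $k-2$. Take
$$\beta_a=1+\chi_{aa},\qquad K_{ab}=\chi_{ab}-\chi_{ab}''\quad(a<b).$$
For small coefficients, these are admissible data. The Neumann series and the contraction above also apply to complex coefficients, so $g=2G(u(\theta))$ is jointly analytic in $\theta$ and the coefficients. We compute its first variation $\dot g$ at $\chi=0$, where $u=-\log\theta$.

For $a<b$, the entry $G_{ab}$ vanishes identically in $u$ when $K=0$. Its first variation is thus the first-order term of the Neumann series:
$$\dot G_{ab}=\int_{-\infty}^{u_a}\int_{-\infty}^{u_b}e^{s+t}(\chi_{ab}-\chi_{ab}'')(s-t)\,dt\,ds .$$
The integrand is $\partial_s\partial_t[e^{s+t}\chi_{ab}(s-t)]$. Hence
$$\dot g_{ab}=\frac{2}{\theta_a\theta_b}\,\chi_{ab}\big(\log(\theta_b/\theta_a)\big).$$
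The variations of $\partial_a^{\,j-2}g_{ab}(\mathbf 1)$, for $2\le j\le k$, therefore depend only on $\chi_{ab}$ and can be chosen arbitrarily.

When $K=0$, we have $g_{aa}=e^{2u_a}$ and $\theta_a=e^{-u_a}\beta_a(u_a)$. So $\chi_{aa}$ affects only $\dot g_{aa}$, to which it contributes $2\theta_a^{-2}\chi_{aa}(-\log\theta_a)$. The derivatives of this term through order $k-2$ are again arbitrary.

The map from the coefficients to the free cumulants thus has a block triangular, invertible derivative at zero. The inverse function theorem gives the claim. Closeness to $\Lambda_0$ follows by continuity, after shrinking the neighborhood. ∎

### Proof of Theorem 2.2(ii)

We measure $\theta$ from the base point, use subscripts for derivatives, and write $g^{il}$ for the entries of $g^{-1}$. For $a\notin\{b,c\}$, (2.1) includes the equation
$$\sum_{i,l}g^{il}\big(\Lambda_{aai}\Lambda_{bcl}-\Lambda_{abi}\Lambda_{acl}\big)=0. \tag{5.5}$$
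At a nondegenerate point, principal coordinates can be rescaled so that $\Lambda_{aaa}=-2g_{aa}$, as is the case for $\Lambda_0$. We call such coordinates *normalized*. In them, linearizing (5.5) in the third derivatives, in a direction $P$, gives
$$P_{abc}=0\quad(a,b,c\text{ distinct}),\qquad P_{aab}+P_{abb}=0\quad(a\ne b). \tag{5.6}$$

*Orders two and three.* All second derivatives are free. In the principal case, the nonzero third derivatives are free as well.

In the other case, let $P$ be the difference of the two third derivative tensors. Since (5.5) is quadratic in them, $P$ solves its linearization at their average. The system (5.6), together with $P_{aab}=0$ for $a\le b$, has only the zero solution. This remains true after a small change of the coefficients, so $P=0$ if $\eta_p$ is small.

*Order $j\ge4$.* Suppose the derivatives of orders $2,\dots,j-1$ agree, and let $P$ be the Taylor term of degree $j$ of the difference. Let $y$ be normalized coordinates, which are common to both potentials.

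In the principal case we may rescale so that $y=\theta$. In the other case we may choose the linear forms $y_a$ within $C\eta_p$ of $\theta_a$, because $\sum_a a\,g^{-1}\partial_ag$ has simple spectrum for $\Lambda_0$.

Subtract the two instances of (5.5) and take the terms of degree $j-3$. This shows that the polynomial $P$ satisfies (5.6) in the variables $y$. Hence $P_{ab}$ is a multiple of $(y_a-y_b)^{j-2}$ for $a\neq b$, and so
$$P=\sum_{c\le d}\alpha_{cd}\,\ell_{cd}^{\,j},\qquad \ell_{cc}=y_c,\qquad \ell_{cd}=y_c-y_d\quad(c<d).$$
With $e_a$ the standard basis for $\theta$, equality of the free cumulants means that
$$\sum_{c\le d}\alpha_{cd}\,\ell_{cd}(e_a)^{j-1}\ell_{cd}(e_b)=0\qquad(a\le b).$$

Fix $a$, and regard these equations as a system for the unknowns $\alpha_{ad}\ell_{ad}(e_a)^{j-1}$, $d\ge a$. Its matrix $(\ell_{ad}(e_b))_{b,d\ge a}$ is near a fixed triangular matrix with diagonal entries $\pm1$, so it has a bounded inverse. Moreover,
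$$|\ell_{ad}(e_a)|\ge\tfrac12,\qquad |\ell_{cd}(e_a)|\le2\ \ (c<a),\qquad |\ell_{cd}(e_a)|\le C\eta_p\ \ (c>a).$$
Writing $A_c=\max_d|\alpha_{cd}|$ and $A=\max_cA_c$, we obtain
$$A_a\le C\,4^{j-1}\max_{c<a}A_c+(C\eta_p)^{j-1}A,$$
where the first term is absent for $a=1$. Induction over $a=1,\dots,p$ gives $A\le(C\eta_p)^{j-1}A$, with a larger $C$ that still depends only on $p$. For $\eta_p<1/C$, this forces $P=0$, whatever $j$ is. ∎

### Proof of Corollary 2.3

Consider a flat potential in normalized coordinates. Differentiating (5.5) a total of $j-3$ times gives a linear system for the derivatives of order $j\ge4$. The left-hand side has the constant coefficients of (5.6). The right-hand side is a polynomial in the lower derivatives and the $1/g_{aa}$.

By the previous proof, this system is injective once the free cumulants are adjoined, so it has a fixed left inverse. By induction, the derivatives of orders $2,\dots,k$ are given by a universal rational map $\mathcal J$. Its arguments are the $g_{aa}$ and the free cumulants of orders $4,\dots,k$, and its denominators are products of the $g_{aa}$.

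Now apply Theorem 2.2(i), prescribing a diagonal $g$ near $I$, the values $\Lambda_{aaa}=-2g_{aa}$ and $\Lambda_{aab}=0$ for $a<b$, and arbitrary nearby free cumulants of higher order. Comparison with a sum of univariate potentials, by Theorem 2.2(ii), shows that the coordinates are normalized for the resulting family. So $\mathcal J$ yields the cumulants of a regular Euclidean family on a nonempty open set of arguments.

Regular Euclidean families remain so under linear changes of $T$. For any fixed linear change, the given polynomial composed with that change and with $\mathcal J$ is thus a rational function that vanishes on an open set. It vanishes identically. At a nondegenerate point, every flat potential has normalized coordinates, and the claim follows. ∎

### Proof of Corollary 2.4

Part (i) follows from $\sqrt m(\hat\theta_m-\theta)\Rightarrow\mathcal N(0,g^{-1})$ and the delta method.

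For (ii), we have
$$\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2^2=2-2\exp\Big[\Lambda\big(\tfrac{\theta+\theta'}2\big)-\tfrac{\Lambda(\theta)+\Lambda(\theta')}2\Big].$$
By Taylor's theorem, the ratio of the Hellinger distance to $\frac12\|\varphi(\theta)-\varphi(\theta')\|$ extends continuously to the diagonal, with value $1$. Since $D$ is convex, $\frac12\|\varphi(\theta)-\varphi(\theta')\|$ is the intrinsic metric on $\varphi^{-1}(D)$.

Now apply [2, Prop 2.10]. It states that graph distances converge to intrinsic distances, when $r_n\to0$ and $\epsilon_n/r_n\to0$, in any proper metric space where the ratio of the two metrics is continuous and equals $1$ on the diagonal. ∎

### Proof of Proposition 3.1

For $a\ne b$, every term in the Neumann series for $G_{ab}$ is nonnegative, and the first-order term is positive. So $g_{ab}>0$.

If the family were decomposable, there would be a nontrivial splitting $\mathbb R^p=V\oplus W$ with $\Lambda(v+w)=\Lambda_1(v)+\Lambda_2(w)$. The closure of $\Theta$, which is the closed orthant, would be the sum of its intersections with $V$ and $W$. Each extreme ray would then lie in $V$ or in $W$. Taking $e_a\in V$ and $e_b\in W$ gives $g_{ab}=0$, a contradiction. ∎

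### Proof of Theorem 3.2

A product of two one-parameter families is flat, so we prove the converse.

The Laplace transform $L=e^\Lambda$ is entire, and $g$ extends meromorphically to $\mathbb C^2$. At each real point, $g$, $\partial_1g$ and $\partial_2g$ are diagonal in principal coordinates, hence linearly dependent. By analytic continuation, the map $[g]$ into the projective plane of symmetric matrices has rank at most one.

We use the following consequence of the constant rank theorem and the identity theorem.

(∗) *If a holomorphic map of rank at most one on a connected complex surface is nonconstant on a piece of curve, and sends that piece into an algebraic curve, then its whole image lies in that algebraic curve.*

*The zeros of $L$ form lines.* Near a smooth point of the zero set, write $L=F^n$ with $\nabla F\ne0$. Then
$$F^2g=n(F\nabla^2F-\nabla F\nabla F^\top).$$
So $[g]$ is holomorphic there and equals $[\nabla F\nabla F^\top]$ on the zero set. These values lie on the conic $\det=0$, while $\det g\not\equiv0$. By (∗), the direction of $\nabla F$ is locally constant along the zero set.

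Every irreducible component of the zero set is therefore a line $\{\ell=c\}$. Since $L$ has no real zero, we may take the linear form $\ell$ to be real, and then $c\notin\mathbb R$.

*Case 1: the lines are all parallel, or there are none.* Choose real coordinates in which they have the form $\{\theta_1=c\}$. Then $\partial_2\log L$ is entire.

Ostrovskii's theorem [6, 10] states that a zero-free entire characteristic function $\phi$ with $\log^+\log^+|\phi(t)|=o(|t|)$ is that of a normal law. Apply it to $t\mapsto L(\theta_1,it)/L(\theta_1,0)$ for each real $\theta_1$. We obtain
$$L(\theta)=L(\theta_1,0)\exp\big(B_1(\theta_1)\theta_2+B_2(\theta_1)\theta_2^2\big),$$
with $B_1$ and $B_2$ entire.

Now use $|L(\theta)|\le L(\operatorname{Re}\theta)$. Letting $\theta_2\to i\infty$ gives $\operatorname{Re}B_2\ge0$, so $B_2$ is constant. Letting $\theta_2\to\pm\infty$ then gives $\operatorname{Re}B_1(\theta_1)=B_1(\operatorname{Re}\theta_1)$, so $B_1$ is affine. Thus $g_{12}$ and $g_{22}$ are constant. A shear makes $g_{12}$ vanish, and the family is decomposable.

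*Case 2: two of the lines cross.* Let $z$ be a crossing point. Let $\ell_j$ be the forms of the lines through $z$, and let $n_j$ be their multiplicities. If no $\ell_j(\xi)$ vanishes, then $t^2g(z+t\xi)$ extends holomorphically to $t=0$, with value
$$-\sum_jn_j\,\frac{\ell_j\ell_j^\top}{\ell_j(\xi)^2}. \tag{5.7}$$
As $\xi$ ranges over the projective line, this traces an irreducible rational curve through the points $[\ell_j\ell_j^\top]$. By (∗), applied in the variables $(t,[\xi])$, the image of $[g]$ lies in this curve. So the curve is the same for every crossing.

The curve contains no other real point of rank one. Indeed, suppose (5.7) annihilates a real vector $v\ne0$, and put $q_j=\ell_j(v)/\ell_j(\xi)$. Then $\sum n_jq_j^2=\sum n_jq_j=0$, and the $q_j$ are not all zero. The first equation is impossible if $\xi$ is proportional to a real vector. Otherwise, scale $\xi$ to the form $\zeta v+w$ with $w$ real and $\zeta\notin\mathbb R$. All the nonzero $q_j$ then have imaginary parts of one strict sign, which contradicts the second equation.

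Hence the same directions occur at every crossing. Every line meets another one, so all directions occur at every crossing. If there are exactly two directions, the curve is the line through $[\ell_1\ell_1^\top]$ and $[\ell_2\ell_2^\top]$. Then $g$ is diagonal in the coordinates $(\ell_1,\ell_2)$, and the family is decomposable.

Suppose finally that there are at least three directions, scaled so that $\ell_1+\ell_2+\ell_3=0$. Let $Z_j$ be the set of $c$ such that $L$ vanishes on $\{\ell_j=c\}$. These sets are nonempty, discrete, invariant under conjugation, and disjoint from $\mathbb R$. They satisfy $-(Z_i+Z_j)\subset Z_l$ for $\{i,j,l\}=\{1,2,3\}$.

Using this inclusion twice gives $Z_j+(Z_i-Z_i)\subset Z_j$ for $i\ne j$. The three sets are therefore cosets of one discrete group $N\subset\mathbb C$, which is invariant under conjugation. Since $2i\operatorname{Im}N\subset N$, and $c-\bar c\in N$ for $c\in Z_1$, we have $\operatorname{Im}N=\lambda\mathbb Z$ for some $\lambda>0$.

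Each $\operatorname{Im}Z_j$ is a symmetric coset of $\lambda\mathbb Z$ that omits $0$, so it equals $\lambda/2+\lambda\mathbb Z$. This contradicts $-(Z_1+Z_2)\subset Z_3$. ∎

### Proof of Proposition 3.3

Independence implies flatness. Conversely, assume that the family is flat, and put $z_a=e^{\theta_a}$. Up to a constant, $\Lambda$ is a convergent power series near $z=0$, with linear part $\sum_a\lambda_az_a$ and all $\lambda_a>0$.

Suppose the series contains a monomial involving at least two variables. Let $P$ be the sum of such terms of lowest degree, say $d$. As $t\to0$, the flat potential $t^{-1}\Lambda(tz)$ equals a sum of univariate functions plus $t^{d-1}P+O(t^d)$. The univariate sum is itself flat and tends to $\sum_a\lambda_az_a$.

The term of order $t^{d-1}$ in (5.5), with $b=c$ and derivatives taken in $\theta$, therefore gives
$$P_{aab}+P_{abb}-P_{ab}=0\qquad(a\ne b).$$
This operator multiplies the monomial $z^\nu$ by $\nu_a\nu_b(\nu_a+\nu_b-1)$, which is nonzero when $\nu_a,\nu_b\ge1$. So $P=0$, a contradiction. Thus $\Lambda$ is a sum of univariate functions, and $T_1,\dots,T_p$ are independent. ∎
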